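# Bounded but Chaotic Dual Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lizotte, Bowling and Schuurmans observed that approximate dynamic programming over visit distributions cannot diverge, and asked whether its max-policy updates always converge. We show that these updates can instead follow prescribed dynamics. Consider $m$ actions, a rational discount $\gamma$, and fitting weights given by the stationary distribution of the uniformly random policy. If $\gamma^2m\le1$, the projected update and the small-step gradient update converge for every basis. If $\gamma^2m>1$, every rational continuous piecewise linear self-map of a cube is reproduced exactly by an iterate of the projected update in some MDP. Small gradient steps can likewise follow any rational vector field that is a linear combination of maxima of $m$ affine functions. Both constructions use only exact visit matrices of deterministic policies as bases, and one of those policies is optimal.

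## 1 Introduction

Off-policy updates with linear function approximation can diverge [1, 2]. The dual approach of Wang et al. [3] removes this danger by representing a mixture of visit distributions, which is confined to a simplex. They proved convergence of the projected on-policy update and observed convergence of the max-policy updates in all their experiments. They left open whether the max-policy updates must converge.

One might expect failure for a contrived basis, but success for a good one. A natural candidate for a good basis consists of true visit matrices of policies, including an optimal policy. There is then no approximation error, and the correct answer is a vertex of the simplex. In this paper we show that this does not help. Whenever $\gamma^2m>1$, the optimal vertex can repel every other trajectory of the projected update, while the remaining weights simulate a piecewise linear system of our choice. The gradient update admits a similar construction. The threshold is exact, and the negative results cover two actions at the discount $0.9$ used in [3]. We also give a condition on the basis that does restore convergence at every discount.

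Earlier work on the primal updates exhibits particular failures. These include divergence [1, 2], pathologies of greedy policy selection [4], disagreement between the convergence of projected and gradient updates [5, 6], and failures of Q-learning with very simple features [7]. Sufficient conditions for convergence appear in [5, 6, 8, 9]. To our knowledge, prescribed dynamics have not previously been realized by approximate Bellman updates in either representation. The model for such a statement is Smale's theorem on competing species [10], along with its counterpart for learning in games [11]. Our amplifying gadget elaborates the two-state example of Tsitsiklis and Van Roy [2].

## 2 Preliminaries

We work with a finite MDP that has $m\ge2$ actions, transition matrix $P$ from state-action pairs to states, rewards $\mathbf r$, and discount $0<\gamma<1$. The max-policy operator is

$$\mathcal M\mathbf q=\mathbf r+\gamma P\Pi^*[\mathbf q],\qquad \Pi^*[\mathbf q](s)=\max_a\mathbf q(s,a).$$

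It is monotone, convex in each coordinate, and a $\gamma$-contraction in the max-norm. Its fixed point is the optimal value vector $\mathbf q_*$.

A fixed positive distribution $\mathbf z$ on state-action pairs defines $Z=\mathrm{diag}(\mathbf z)$, the inner product $\langle\mathbf q,\mathbf q'\rangle=\mathbf q^\top Z\mathbf q'$, and the norm $\|\cdot\|_{\mathbf z}$. The *uniform policy* plays each action with probability $1/m$. We write $|\cdot|$ for the Euclidean norm, $e_j$ for coordinate vectors, and $\rho=1/(\gamma^2m)$.

## 3 Dual Updates in Weight Space

The *visit matrix* of a policy $\Pi$ is $H=(1-\gamma)(I-\gamma P\Pi)^{-1}$, and the policy's action values are $H\mathbf r/(1-\gamma)$. The dual approximation is $\hat H=\sum_{i=1}^kw_i\Psi_i$, where the basis matrices $\Psi_i$ are row stochastic and $\mathbf w$ lies in the probability simplex $\Delta$. Put

$$\mathbf q_i=\frac{\Psi_i\mathbf r}{1-\gamma},\qquad \Phi=[\mathbf q_1\cdots\mathbf q_k],\qquad \mathbf q_{\mathbf w}=\Phi\mathbf w,\qquad \mathbf b_{\mathbf w}=\mathcal M\mathbf q_{\mathbf w}-\mathbf q_{\mathbf w}.$$

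The dual max operator satisfies $(\mathcal M\hat H)\mathbf r=(1-\gamma)\mathcal M\mathbf q_{\mathbf w}$ [3, Lemma 2], and matrices are fitted in the pseudo-norm $\|H\mathbf r\|_{\mathbf z}$. The projected and gradient updates therefore act on the weights by

$$\mathcal{PM}\,\mathbf w\in\operatorname*{argmin}_{\mathbf w'\in\Delta}\|\mathbf q_{\mathbf w'}-\mathcal M\mathbf q_{\mathbf w}\|_{\mathbf z},$$

$$\mathcal{GM}\,\mathbf w=\mathbf w+\alpha\big(I-\tfrac1k\mathbf 1\mathbf 1^\top\big)\Phi^\top Z\mathbf b_{\mathbf w},\tag{1}$$

with constant factors absorbed into $\alpha$. If (1) leaves $\Delta$, we take its Euclidean projection onto $\Delta$. Our negative results never invoke this rule. They also have uniform $\mathbf z$, so they cover the unweighted form of (1) displayed in [3].

Let $\lambda$ be the largest eigenvalue of $\Phi^\top Z\Phi$, so that $|\Phi^\top Z\mathbf b|^2\le\lambda\|\mathbf b\|_{\mathbf z}^2$. Along a trajectory $\mathbf w^t$, we write $\mathbf q^t$ and $\mathbf b^t$ for the values and residuals.

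## 4 Max-policy convergence

We first give two conditions under which boundedness can be strengthened to convergence.

### 4.1 Small discounts

The condition $\gamma^2m<1$ is familiar from primal Q-learning [9]. The following version includes the simplex constraint and the case of equality.

**Theorem 1** *Let $\mathbf z$ be stationary for the uniform policy, and let $\gamma^2m\le1$. For every basis, $\mathbf q^t$ converges under $\mathcal{PM}$, and under $\mathcal{GM}$ with $0<\alpha<1/\lambda$. The limit is $\mathbf q_*$ whenever $\mathbf q_*\in\Phi\Delta$.*

*Proof:* Let $\mu$ be the state marginal of $\mathbf z$. Jensen's inequality and stationarity give

$$\|\mathcal M\mathbf q-\mathcal M\mathbf q'\|_{\mathbf z}^2\le\gamma^2\sum_s\mu(s)\max_a(\mathbf q-\mathbf q')(s,a)^2\le\gamma^2m\|\mathbf q-\mathbf q'\|_{\mathbf z}^2.$$

By Brouwer's theorem, the projected update has a fixed value vector $\mathbf q_+=\Phi\mathbf w_+$. Choose $\mathbf q_+=\mathbf q_*$ if it is representable. Set $\mathbf d^t=\mathbf q^t-\mathbf q_+$ and $\mathbf f^t=\mathcal M\mathbf q^t-\mathcal M\mathbf q_+$. Then $\|\mathbf f^t\|_{\mathbf z}\le\|\mathbf d^t\|_{\mathbf z}$ and $\|\mathbf f^t\|_\infty\le\gamma\|\mathbf d^t\|_\infty$.

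Projection onto a convex set is firmly nonexpansive, so under $\mathcal{PM}$,

$$\|\mathbf d^{t+1}\|_{\mathbf z}^2+\|\mathbf d^{t+1}-\mathbf f^t\|_{\mathbf z}^2\le\|\mathbf d^t\|_{\mathbf z}^2.$$

Hence $\mathbf d^{t+1}-\mathbf f^t\to0$. This gives $\|\mathbf d^{t+1}\|_\infty\le\gamma\|\mathbf d^t\|_\infty+o(1)$, and so $\mathbf d^t\to0$.

The optimality condition of the projection shows that $\mathcal{GM}$ also fixes $\mathbf w_+$. Since $2\langle\mathbf d^t,\mathbf f^t-\mathbf d^t\rangle\le-\|\mathbf f^t-\mathbf d^t\|_{\mathbf z}^2$, a gradient step satisfies

$$|\mathbf w^{t+1}-\mathbf w_+|^2\le|\mathbf w^t-\mathbf w_+|^2-\alpha(1-\alpha\lambda)\|\mathbf f^t-\mathbf d^t\|_{\mathbf z}^2.$$

Thus $(1-\gamma)\|\mathbf d^t\|_\infty\le\|\mathbf f^t-\mathbf d^t\|_\infty\to0$. ∎

### 4.2 Optimistic bases

Call a basis *optimistic* if $\mathbf q_i\ge\mathcal M\mathbf q_i$ for all $i$. This is the feasibility condition of approximate linear programming [12].

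**Theorem 2** *For an optimistic basis and any $\gamma$ and $\mathbf z$, let $\delta=\min_{\mathbf w\in\Delta}\|\mathbf q_{\mathbf w}-\mathbf q_*\|_{\mathbf z}$. Under $\mathcal{PM}$,*

$$\frac1N\sum_{t<N}\|\mathbf b^t\|_{\mathbf z}^2\le\delta^2+\frac{\|\mathbf q^0-\mathbf q_*\|_{\mathbf z}^2}{N}.$$

*If $\delta=0$, then $\mathbf q^t\to\mathbf q_*$.*

*Proof:* Convexity and monotonicity give $\mathbf q^t\ge\mathcal M\mathbf q^t\ge\mathbf q_*$. So $\mathbf d^t=\mathbf q^t-\mathbf q_*$ is the sum of the nonnegative vectors $\mathbf f=\mathcal M\mathbf q^t-\mathbf q_*$ and $-\mathbf b^t$, and $\|\mathbf f\|_{\mathbf z}^2\le\|\mathbf d^t\|_{\mathbf z}^2-\|\mathbf b^t\|_{\mathbf z}^2$.

Let $\mathbf q^\circ$ attain $\delta$, and put $\mathbf y=\mathbf q^{t+1}-\mathbf q^\circ$. Optimality of the projection gives $\langle\mathbf d^{t+1},\mathbf y\rangle\le\langle\mathbf f,\mathbf y\rangle$. Therefore

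$$\|\mathbf d^{t+1}\|_{\mathbf z}^2-\delta^2=2\langle\mathbf d^{t+1},\mathbf y\rangle-\|\mathbf y\|_{\mathbf z}^2\le\|\mathbf f\|_{\mathbf z}^2\le\|\mathbf d^t\|_{\mathbf z}^2-\|\mathbf b^t\|_{\mathbf z}^2.$$

Sum over $t$. If $\delta=0$ then $\mathbf b^t\to0$, and $(1-\gamma)\|\mathbf d^t\|_\infty\le\|\mathbf b^t\|_\infty$. ∎

True visit matrices satisfy the reverse inequality $\mathbf q_i\le\mathcal M\mathbf q_i$. Mixing does not preserve that inequality, and the next section exploits this.

## 5 Max-policy updates with prescribed dynamics

From now on $\gamma$ is rational and $0<\varepsilon<1/2$. An *exact instance* is an MDP and a basis with three properties.

1. Each $\Psi_i$ is the visit matrix of a deterministic policy, and the $k$th policy is optimal.
2. The uniform policy induces an ergodic chain, whose stationary distribution $\mathbf z$ is uniform.
3. The vectors $\mathbf q_i$ are affinely independent, so the values converge only if the weights do.

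The instance is *$\varepsilon$-repelling* if $\mathcal{PM}$ maps the set $\{w_k\le\varepsilon\}$ into itself, and every $\mathcal{PM}$ trajectory that starts with $w_k<1$ enters this set.

For $k=n+2$ we use coordinates $(x,\sigma)\in\mathbb R^n\times\mathbb R$ on $\Delta$:

$$x_j(\mathbf w)=D(w_j-w_{n+1}),\qquad \sigma(\mathbf w)=1-w_k,\qquad D=8n+4.$$

Thus $\sigma$ is the total weight off the optimal vertex, and $\|x\|_\infty\le D\sigma$. Solving for the weights gives $w_{n+1}=(\sigma-\sum_jx_j/D)/(n+1)$. It follows that $\Delta$ contains every point $(0,\sigma)$ with $0\le\sigma\le1$, and every point with

$$\|x\|_\infty\le2,\qquad 1/2\le\sigma\le1.\tag{2}$$

We will prescribe the motion of $x$ in the cube $K=[-1,1]^n$.

A *hinge* with $p$ pieces is a function $\psi(x)=\max_{l\le p}(a_l^\top x+\beta_l)$ with rational coefficients. A *$p$-hinge map* is a finite sum $\sum_jc_j\psi_j$, where the $c_j$ are rational vectors and each hinge has at most $p$ pieces. A *rational piecewise linear map* is a $p$-hinge map for some $p$. With real coefficients, this form includes every continuous map with finitely many affine pieces [13].

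We assume that our maps vanish at $0$. This loses nothing for dynamics on a cube. Move the cube to $[1/2,1]^n$, where any constant is a multiple of the hinge $\max(-2x_1,-1)$, which vanishes at $0$. After subtracting from each hinge its value at $0$, we may also assume $\beta_1=0\ge\beta_l$.

### 5.1 Gadgets

Our MDPs consist of a hub state and several gadgets, each with an entry state. Unless stated otherwise, every action leads to the hub, action 1 pays $0$, and the other actions are *penalized*: they pay $-R$, for a large $R$ chosen last. The penalized actions of the hub lead to the entry of a random gadget. The penalized actions of an entry lead into its gadget, and we call them the *entering pairs*.

Each state carries a label $u(s)\in\mathbb Q^n$, which is zero at the hub and the entries. Put $\phi=Pu$, and define

$$V_x(s)=\max_{a\text{ not penalized}}\big(\mathbf r(s,a)+\gamma\,\phi(s,a)^\top x\big).$$

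Let $\nu(s,a)$ be the expected number of uses of a pair during one pass of the uniform policy through a gadget, so the entering pairs have total weight 1. The *signature* of the gadget is $(G,g)$, where

$$G=\sum_{s,a}\nu(s,a)\,\phi(s,a)\phi(s,a)^\top,\qquad g(x)=\sum_{s,a}\nu(s,a)\,\phi(s,a)\,(PV_x)(s,a).$$

These are the two sides of the least squares normal equations for $x$. A finite collection of gadgets with positive rational weights has the correspondingly weighted signature. The collection is *centered* if the weighted sum of the vectors $\sum\nu\phi$ is zero. Let $\mathcal C$ be the set of signatures of centered collections. It is closed under sums and positive rational multiples.

**Lemma 1** *For rational vectors $y,c,y_0,\dots,y_T$ with $T\ge1$, and any hinge $\psi$ with at most $m$ pieces and $\psi(0)=0$, the set $\mathcal C$ contains*

$$\begin{aligned}
&\text{(leaf)}&&\big(yy^\top,\ 0\big),\\
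&\text{(chain)}&&\Big(y_0y_0^\top+4\sum_{j=1}^T\rho^jy_jy_j^\top,\ \ 2y_0y_1^\top x+4\sum_{j=1}^{T-1}\rho^jy_jy_{j+1}^\top x\Big),\\
&\text{(switch)}&&\Big(2cc^\top+4\rho\sum_la_la_l^\top,\ \ c\,\psi(x)\Big).
\end{aligned}$$

*Proof:* Let the entering pairs lead to $s_0$, and let action 1 lead from $s_j$ to $s_{j+1}$ for $j<T$. Write $u_j=u(s_j)$. The pairs leading to $s_j$ have total weight $m^{-j}$ and have $\phi=u_j$. Also $V_x(s_j)=\gamma u_{j+1}^\top x$ for $j<T$, and $V_x(s_T)=0$. The signature is therefore

$$\Big(\sum_{j\le T}m^{-j}u_ju_j^\top,\ \ \gamma\sum_{j<T}m^{-j}u_ju_{j+1}^\top x\Big).$$

Negating all labels preserves the signature, so averaging the two versions centers it. The case $T=0$ is the leaf. The labels $u_0=y_0$ and $u_j=2\gamma^{-j}y_j$ for $j\ge1$ give the chain.

For the switch, the entering pairs lead with equal probability to a *switch state* labeled $2a_1$ and a *partner* labeled $2c-2a_1$. At the switch state, action $l\le p$ pays $2\beta_l$ and leads to a new state labeled $2a_l/\gamma$. Then $V_x=2\psi(x)$ at the switch state, and $V_x=0$ at the other states. The entering pairs have $\phi=c$, and each action at the switch state has weight $1/(2m)$. The signature is $(cc^\top+2\rho\sum_la_la_l^\top,\ c\psi)$.

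To center it, add an uncentered leaf labeled $-c$ with weight 1, and uncentered leaves labeled $-2a_l/\gamma$ with weight $1/(2m)$ each. This doubles $G$ and leaves $g$ unchanged. ∎

A rational symmetric matrix $E$ with $E_{ii}\ge\sum_{j\ne i}|E_{ij}|$ for all $i$ is a nonnegative rational combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. Leaves can therefore add any such *diagonally dominant* matrix to $G$.

### 5.2 Exact Bases

The next lemma turns labels into the values of actual policies. It also adds a gadget that pushes weight away from the optimal policy without disturbing $x$.

**Lemma 2** *Let $\gamma^2m>1$, and let $(G,g)\in\mathcal C$ with $G$ positive definite of order $n$. There are an $\varepsilon$-repelling exact instance with $n+2$ bases and constants $\kappa,\alpha_0>0$ such that the following hold whenever $w_k\le\varepsilon$ and $x=x(\mathbf w)$.*

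*(a) If $G^{-1}g(x)\in K$, then $x(\mathcal{PM}\,\mathbf w)=G^{-1}g(x)$.*

*(b) If $x\in K$ and $0<\alpha\le\alpha_0$, then step (1) stays in $\Delta$, keeps $w_k\le\varepsilon$, and moves $x$ to*

$$x+\alpha\kappa(I+\mathbf 1\mathbf 1^\top)\big(g(x)-Gx\big).$$

*Proof:* We choose large rational constants $C$, $\Lambda$ and $R$, in that order.

**The MDP.** Take a centered collection with signature $(G,g)$. Choose $T$ with $\tau=4\rho^T\le\varepsilon$. Add a gadget of weight 1, the *trap*, whose states $t_0,\dots,t_T$ are connected as in a chain and have $u=0$. At $t_0$, action 2 is not penalized: it pays $-\Lambda$ and leads to the hub. Define $\ell(t_0)=1$, $\ell(t_j)=2\gamma^{-j}$ for $j\ge1$, and $\ell=0$ elsewhere. Put $\chi=P\ell$.

The hub selects gadgets in proportion to their weights. The chain of the uniform policy is irreducible, and it is aperiodic because of the loop at the hub. On the entering and inner pairs of each gadget, its stationary distribution $\mathbf z$ equals $c_0\nu$ times the gadget's weight, for a common constant $c_0>0$. The distribution $\mathbf z$ does not depend on $C$, $\Lambda$ or $R$.

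**The policies.** Let $d=\gamma C$ at switch states, $d=(2-\gamma)C$ at partners, and $d=C$ elsewhere. Then $Pd$ is identically $C$. For $\mathbf w$ with coordinates $(x,\sigma)$, define

$$v_{\mathbf w}=u^\top x-\sigma(d+\Lambda\ell),\qquad \mathbf q_{\mathbf w}=\mathbf r+\gamma Pv_{\mathbf w}=\mathbf r+\gamma\big(\phi^\top x-\sigma(C+\Lambda\chi)\big).\tag{3}$$

These expressions are affine in $\mathbf w$. We claim that at every vertex of $\Delta$ they are the values of a policy.

At the $k$th vertex, $v=0$. This is the value of always playing action 1, which is optimal because no reward is positive.

At the other vertices $\sigma=1$. It suffices to show that $v(s)$ lies between two action values at each state $s$, since a rational mixture of those two actions then solves the policy's Bellman equation. Let $U$ bound $|u(s)^\top x|$ over all states and all of $\Delta$. Choose $C>0$ with $(1-\gamma)C\ge2U$, and take $\Lambda\ge C$.

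- At a switch state, $v(s)=2a_1^\top x-\gamma C=\mathbf q(s,1)$.
- At $t_0$, the value $-C-\Lambda$ lies between $\mathbf q(t_0,1)=-\gamma C-2\Lambda$ and $\mathbf q(t_0,2)=-\gamma C-\Lambda$.
- At $t_j$ with $j\ge1$, we have $\mathbf q(t_j,1)\ge-\gamma C-\Lambda\ell(t_j)\ge v(t_j)$.
- At every remaining state, $\mathbf q(s,1)\ge-U-\gamma C\ge U-C\ge v(s)$.

In the last two cases action 2 is penalized, so $\mathbf q(s,2)\le v(s)$ for large $R$. This proves the claim. We make the policies deterministic at the end of the proof.

**The backup.** Take $R$ large enough that no penalized action is greedy for any $\mathbf w\in\Delta$. Then

$$\mathcal M\mathbf q_{\mathbf w}=\mathbf r+\gamma\big(PV_x-\gamma C\sigma-\Lambda P\omega_\sigma\big),\tag{4}$$

where $\omega_\sigma(t_0)=\min(2\sigma,1)$, $\omega_\sigma(t_j)=\sigma\ell(t_j)$ for $0<j<T$, and $\omega_\sigma=0$ elsewhere.

Each component of $\phi$ is orthogonal to the constants, by centering. It is orthogonal to $\chi$ and $P\omega_\sigma$ because their supports are disjoint from its own. With $A=4\sum_{j=1}^{T-1}\rho^j$, define

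$$h(\sigma)=\frac{\langle\chi,P\omega_\sigma\rangle}{\|\chi\|_{\mathbf z}^2}=\frac{\min(2\sigma,1)+A\sigma}{1+A+\tau}.$$

This function is concave and nondecreasing. Since $0<\tau\le\varepsilon<1/2$,

$$h(0)=0,\qquad 1-\varepsilon<h(1-\varepsilon)\le h(1)<1.\tag{5}$$

Below, implied constants are independent of $\Lambda$, $R$ and $\mathbf w$. The quantities $x$, $V_x$, $g(x)$ and $\omega_\sigma$ are all $O(\sigma)$.

**The projection.** By (3), (4) and orthogonality, $\mathcal{PM}$ chooses the point $(x',\sigma')\in\Delta$ that minimizes

$$c_0(x'-x^\circ)^\top G(x'-x^\circ)+\|C+\Lambda\chi\|_{\mathbf z}^2(\sigma'-\sigma^\circ)^2,\tag{6}$$

where $x^\circ=G^{-1}g(x)$ and

$$\sigma^\circ=\frac{\langle C+\Lambda\chi,\ \Lambda P\omega_\sigma+\gamma C\sigma-PV_x\rangle}{\|C+\Lambda\chi\|_{\mathbf z}^2}=h(\sigma)+O(\sigma/\Lambda).$$

Since $h(1)\sigma\le h(\sigma)\le h(1)<1$, we have $\sigma^\circ\in[0,1]$ for large $\Lambda$. The point $(0,\sigma^\circ)$ is then feasible, and (6) is $O(\sigma^2)$ there. So the minimizer satisfies

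$$\sigma'=h(\sigma)+O(\sigma/\Lambda).$$

For $\sigma\le1-\varepsilon$, concavity gives $h(\sigma)\ge\sigma h(1-\varepsilon)/(1-\varepsilon)$. By (5), for large $\Lambda$ each update in this range multiplies $\sigma$ by at least a fixed factor greater than 1. For $\sigma\ge1-\varepsilon$, (5) places both $\sigma'$ and $\sigma^\circ$ in $(1-\varepsilon,1)$. The instance is therefore $\varepsilon$-repelling. If in addition $x^\circ\in K$, then $(x^\circ,\sigma^\circ)$ is feasible by (2). This proves (a).

**The gradient step.** Write $x(\mathbf w)=X\mathbf w$ and $\sigma(\mathbf w)=\mathbf s^\top\mathbf w$, where $\mathbf s=\mathbf 1-e_k$. Then $X\mathbf 1=X\mathbf s=0$ and $XX^\top=D^2(I+\mathbf 1\mathbf 1^\top)$. By (3) and (4), up to a multiple of $\mathbf 1$,

$$\Phi^\top Z\mathbf b_{\mathbf w}=\gamma^2c_0X^\top\big(g(x)-Gx\big)+\gamma^2\Lambda^2\|\chi\|_{\mathbf z}^2\big(h(\sigma)-\sigma+O(1/\Lambda)\big)\mathbf s.$$

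In (1), the first term changes only $x$, and it gives the stated formula with $\kappa=\gamma^2c_0D^2$. The second term changes only $\sigma$. For large $\Lambda$, (5) makes that change positive at $\sigma=1-\varepsilon$ and negative at $\sigma=1$.

Now fix $\Lambda$. The residual is Lipschitz in $\mathbf w$, so for small $\alpha$ the new $\sigma$ is an increasing function of the old one, for each $x\in K$. The interval $[1-\varepsilon,1]$ is therefore preserved. For small $\alpha$ the new $x$ also has $\|x\|_\infty\le2$, so the step is feasible by (2). This proves (b).

**Deterministic policies and uniform weights.** The stationary state probabilities $\mu(s)$ and the policy probabilities $\pi_i(a|s)$ are rational. Choose a positive integer $N$ that makes every $N\mu(s)\pi_i(a|s)$ an integer. Replace each state $s$ by $N\mu(s)$ copies, and send each transition into $s$ to a uniformly random copy. Let the new $i$th policy play $a$ on exactly a fraction $\pi_i(a|s)$ of the copies.

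The vector $\mathbf q_i$, repeated on the copies, solves the Bellman equation of this deterministic policy. Repetition commutes with $\mathcal M$. The uniform policy remains ergodic and its stationary distribution is now uniform, so inner products are preserved. Both updates are therefore unchanged. Finally, the quadratic form in (6) is positive definite, which gives affine independence. ∎

When $w_k\le\varepsilon$, the greedy action at $t_0$ is the suboptimal action 2. So every projected trajectory that starts off the optimal vertex eventually has only suboptimal greedy policies.

### 5.3 Projection Operator

With enough actions, a single update can be any piecewise linear map.

**Theorem 3** *Let $F:\mathbb R^n\to\mathbb R^n$ be rational piecewise linear with $F(0)=0$. For every rational $\gamma\in(0,1)$ and all sufficiently large $m$, there is an $\varepsilon$-repelling exact instance with $n+2$ bases in which*

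$$x(\mathcal{PM}\,\mathbf w)=F(x(\mathbf w))\qquad\text{whenever } w_k\le\varepsilon \text{ and } F(x(\mathbf w))\in K.$$

*Proof:* A sum of hinges is a hinge, so each coordinate of $F$ is a difference $\psi_j^+-\psi_j^-$ of hinges vanishing at $0$. Let $m$ exceed their numbers of pieces. Switches with $c=\pm e_j$ and hinges $5\psi_j^\pm$ have total signature $(4I+\rho B,\ 5F)$, where $B$ does not depend on $m$. For large $m$ we have $\rho<1$, and $I-\rho B$ is diagonally dominant. Adding leaves gives $(5I,5F)\in\mathcal C$. Apply Lemma 2(a). ∎

In particular, if $F$ takes all its values in $K$, then every trajectory that starts off the optimal vertex eventually obeys $F$ forever.

For fixed $m$, the proof of Theorem 1 shows that one update stretches distances by at most $\gamma\sqrt m$. Once this factor exceeds 1, we can accumulate the stretching we need over several updates.

**Theorem 4** *Let $\gamma$ be rational with $\gamma^2m>1$, and let $F:\mathbb R^n\to\mathbb R^n$ be rational piecewise linear with $F(0)=0$. There are an $\varepsilon$-repelling exact instance with $m$ actions and an integer $N\ge1$ with the following property. If $w_k\le\varepsilon$ and $x(\mathbf w)=(\xi,0,\dots,0)$, where $\xi$ and $F(\xi)$ lie in $[-1,1]^n$, then*

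$$x\big((\mathcal{PM})^N\mathbf w\big)=(F(\xi),0,\dots,0).$$

*Proof:* By evaluating maxima two terms at a time, write $F=f_{L-1}\circ\cdots\circ f_0$ with each $f_l$ a 2-hinge map. Translate the intermediate spaces so that each $f_l(0)=0$. Rescale them so that the intermediate images of $[-1,1]^n$ have max-norm at most 1.

Introduce blocks of coordinates $(l,j)$, for $l$ modulo $L$ and $0\le j\le T$, where block $(l,j)$ is a copy of the domain of $f_l$. Let $\tilde F$ copy block $(l,j)$ into block $(l,j+1)$ for $j<T$, and write $f_l$ of block $(l,T)$ into block $(l+1,0)$. With $N=L(T+1)$,

$$\tilde F^N(\xi,0,\dots,0)=(F(\xi),0,\dots,0),$$

and all the points along the way have max-norm at most 1. By Lemma 2(a), it suffices to find a positive definite $G$ with $(G,G\tilde F)\in\mathcal C$.

Say that a signature of the form $(G,(G+E)\tilde F)$ has *surplus* $E$. Surpluses add, and a leaf has surplus $-yy^\top$. Our goal is surplus zero.

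Let $e$ be a coordinate vector of block $(l+1,0)$. Then $e^\top\tilde F$ is a signed sum of some number $J$ of two-piece hinges in the variables of block $(l,T)$. Use switches with $c=\pm e$ and these hinges multiplied by $2J+1$. Their total signature is

$$\big(2Jee^\top+B_e,\ (2J+1)ee^\top\tilde F\big),$$

which has surplus $ee^\top-B_e$. Here $B_e$ is a nonnegative rational combination of matrices $yy^\top$ with $y$ in block $(l,T)$, and its entries do not depend on $T$.

Sum over all $e$ and $l$, and add a leaf for each coordinate vector of each block $(l,T)$. The surplus is now $I$ on each block $(l,0)$ and $-B_l$ on each block $(l,T)$, where $B_l=I+\sum_eB_e$.

For each term $yy^\top$ of $B_l$, add a chain with the same coefficient, taking $y_j$ to be the copy of $y$ in block $(l,T-j)$. Since $y_{j+1}^\top x=y_j^\top\tilde F(x)$ for $j<T$, Lemma 1 shows that this chain has surplus

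$$y_0y_0^\top-4\rho^Ty_Ty_T^\top.$$

The total surplus becomes $I-4\rho^TB_l$ on each block $(l,0)$, and zero elsewhere. Because $\rho<1$, it is diagonally dominant for large $T$, and leaves cancel it. The chains for the coordinate vectors cover every block, so the resulting $G$ is positive definite. ∎

### 5.4 Gradient Operator

In any MDP, the direction of step (1) is a linear combination of maxima of at most $m$ affine functions of the weights. Above the threshold, every rational field of this kind occurs.

**Theorem 5** *Let $\gamma$ be rational with $\gamma^2m>1$, and let $Y:\mathbb R^n\to\mathbb R^n$ be an $m$-hinge map with $Y(0)=0$. There are an exact instance with $m$ actions and $n+2$ bases, and constants $\kappa,\alpha_0>0$, such that*

$$x(\mathcal{GM}\,\mathbf w)=x(\mathbf w)+\alpha\kappa\,Y(x(\mathbf w))$$

*whenever $w_k\le\varepsilon$, $x(\mathbf w)\in K$ and $0<\alpha\le\alpha_0$. Each such step stays in $\Delta$ and keeps $w_k\le\varepsilon$.*

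*Proof:* Put $Y'=(I+\mathbf 1\mathbf 1^\top)^{-1}Y$. Switches, together with leaves for the coordinate vectors, give $(G_1,Y')\in\mathcal C$. The matrix $G_1$ is positive definite and is a positive rational combination of matrices $yy^\top$.

Choose $T$ with $4\rho^T<1$. A chain with $y_0=\cdots=y_T=y$ satisfies $g(x)-Gx=(1-4\rho^T)yy^\top x$. A combination of such chains therefore has $g(x)-Gx=G_1x$. Adding it to $(G_1,Y')$ gives a signature with $g(x)-Gx=Y'(x)$. Apply Lemma 2(b). ∎

## 6 Examples

All trajectories below start with $w_k\le\varepsilon$.

**An Oscillator with Three Policies.** Let $\gamma^2m>1$ and $n=1$, and choose $T$ with $4\rho^T<1$. For two actions and $\gamma=0.9$, $T=3$ suffices. The chain with $y_j=(-1)^j$, together with a leaf $y=1$ of weight $1-4\rho^T$, has signature $(G,-Gx)$. By Lemma 2, $\mathcal{PM}$ sends $x$ to $-x$ on $[-1,1]$, so it fails to converge from every such $x\ne0$.

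Three bases is the minimum for an exact instance. With two, $\mathbf q_{\mathbf w}=\mathbf q_*-\sigma\mathbf d$ for some $\mathbf d\ge0$. The new $\sigma$ is $\langle\mathbf d,\mathbf q_*-\mathcal M\mathbf q_{\mathbf w}\rangle/\|\mathbf d\|_{\mathbf z}^2$ clipped to $[0,1]$. This is nondecreasing in $\sigma$, so every trajectory is monotone and converges.

**The Tent Map.** Apply Theorem 3 to

$$F(x)=\max(0,\,2x,\,4x-2)-\max(0,\,4x-2),$$

which is the tent map on $[0,1]$ and zero elsewhere. With three bases, $x$ then has orbits of every period. If the initial $x$ is uniform on $[0,1]$, the events $x^t>1/2$ are independent with probability $1/2$. These events determine the greedy action at the switch for the second hinge, so that action is a sequence of fair coin flips. With more bases, Theorem 4 embeds the same map in a two-action MDP with $\gamma=0.9$.

**Decreasing Step Sizes.** Let $\gamma^2m>1$, and apply Theorem 5 to the 2-hinge field

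$$Y(x)=\big(\theta(x_1)-x_2,\ \theta(x_2)+x_1\big),\qquad \theta(t)=\tfrac t2-3\max(t-\tfrac12,0)+3\max(-t-\tfrac12,0).$$

The instance has four bases. Use any step sizes $0<\alpha_t\le\min(\alpha_0,1/(4\kappa))$ with $\sum_t\alpha_t=\infty$, and write $\eta=\kappa\alpha_t$.

The function $t+\eta\theta(t)$ is odd and increasing, and equals $1-\eta$ at $t=1$. Hence $K$ is invariant. We have $|\theta(t)|<|t|$ for $0<|t|<1$ and $\theta(\pm1)=\mp1$, so the origin is the only zero of $Y$ in $K$. Since the steps have infinite sum, a convergent trajectory must tend to the origin.

However, $|Y(x)|\le\frac72|x|$, so a nonzero point never moves to the origin. Near the origin, each step multiplies $|x|^2$ by $(1+\eta/2)^2+\eta^2>1$. Thus no such step-size schedule converges from any nonzero $x\in K$.

## 7 Conclusion

The convergence question of [3] has a negative answer for both the projected and the gradient max-policy update. Under the stationary weights of the uniform policy and with rational $\gamma$, convergence is guaranteed exactly when $\gamma^2m\le1$, with small steps in the gradient case. Beyond that threshold the updates can follow prescribed piecewise linear dynamics, even when the basis consists of true visit matrices and contains the optimal one. Our MDPs depend on the dynamics being simulated and can be large, so the results do not describe typical random instances. Fitting weights that change with the greedy policy would need a separate analysis.
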